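\documentclass[12pt]{article}

\usepackage[top=1.1in, bottom=1.2in, left=0.8in, right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Law}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{\widehat s}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}

\title{Accurate Scores Give Stable Diffusion Samplers Exactly up to an Iterated-Logarithm Growth Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou showed that a learned score with arbitrarily small error under the forward marginals can have a stable reverse-time process, while all positive moments of its Euler--Maruyama discretizations diverge. The error in that example grows like $|x|^{1+\alpha}$. We find the exact growth at which such a failure becomes possible. Let $\Lambda(r)=\log r\cdot\log\log r\cdots$ be the product of all iterated logarithms of $r$ that exceed one, and let $\tau$ be the sampling horizon. A score error bounded by $\lambda|x|\Lambda(|x|)$ guarantees Wasserstein convergence of the discretization if and only if $\lambda\tau\le1$. For the probability flow ODE the condition is $\lambda\tau\le2$. This holds in every dimension and for every compactly supported data law.

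Above the threshold, one field defeats Euler--Maruyama, DDPM, DDIM, Heun's method, and all other consistent explicit Runge--Kutta methods with nonnegative coefficients, on all $K$-step grids of mesh $O(1/K)$. The field is the exact score of densities whose ratio to the true marginals is uniformly close to one, and its continuous dynamics have Gaussian tails. For inward perturbations of the form used by Zhou, we prove an integral test that locates a second, higher threshold. This threshold also lies below every power $|x|^{1+\alpha}$.
\end{abstract}

\section{Introduction}

A diffusion sampler integrates a reverse-time equation in which the score $s_t$ of the noised data law $p_t$ has been replaced by a learned field $\hs_t$. Training controls the \emph{on-path} error
\begin{equation}
\mathcal E_{\mathrm{score}}=\int_\delta^T\E_{p_t}|\hs_t-s_t|^2\,dt.
\label{eq:budget}
\end{equation}
Zhou \cite[Theorem 3.1]{zhou} proved that this error does not control the moments of the sampler. Adding $-\lambda x|x|^\alpha$ to the score outside a large ball has almost no effect on \eqref{eq:budget} or on the continuous path law. It nevertheless sends the Euler--Maruyama endpoints to infinity in every Wasserstein distance. Fields of linear growth, on the other hand, are stable. This leaves the following question:

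``How fast must the error of an accurate score grow before an explicit sampler can lose its moments, given that the continuous dynamics remain stable and nearly exact?''

We determine both the rate and the constant. Put $\tau=T-\delta$ and
\[
\Lambda(r)=\log r\cdot\log\log r\cdot\log\log\log r\cdots,
\]
keeping only the factors larger than one. If $\lambda\tau>1$, there is a counterexample whose error is at most $\lambda|x|\Lambda(|x|)$ (Theorem~\ref{thm:main}). If $\lambda\tau\le1$, every field within this bound has grid-uniform moments of all orders (Theorem~\ref{thm:stable}). For example, growth $|x|\log|x|\log\log|x|$ is always safe. Growth $|x|\log|x|(\log\log|x|)^{1+a}$ is not, for any $a>0$.

The counterexample strengthens that of \cite{zhou} in two other ways. It is the score of a density that lies within a factor $e^{\pm2\eps}$ of $p_t$ at every point. It also works for a large class of multistage solvers and grids at once, so passing from Euler's method to Heun's method or to the classical fourth-order method does not help.

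Overshoot by an inward drift, which drives the example of \cite{zhou}, cannot work at this growth rate. We instead divide the tail into very thin spherical shells and let the error point inward or outward on each shell according to a random sign. The continuous process has to cross every shell, and the signs cancel. A $K$-step solver evaluates the field on only $O(K)$ shells. With probability at least $e^{-CK}$ it starts at radius of order $\sqrt K$ and sees only outward signs. It then reaches radius $\exp(cK\log\log K)$.

We also settle what happens when the inward form $-g(|x|)x$ is retained, apart from a borderline case (Theorem~\ref{thm:inward}). The answer is an integral test on $g$. In the family $g(r)=r^{\alpha(r)}$ with $\alpha(r)=\exp(-\frac12(\log\log r)^b)$, all positive moments diverge if $0<b<1$, and all stay bounded if $b=1$. The divergence half contains \cite[Theorem 3.1]{zhou}.

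The closest earlier work is \cite{zhou}, from which we take the setting, the placement of the error in a remote tail, and the coupling of the continuous path laws. The idea of weighing growth on a rare event against its probability is due to Hutzenthaler, Jentzen and Kloeden \cite{hjk}. Their theorem and its extensions to SPDEs \cite{beccari,liuwu} assume growth of a power larger than one. They remark that the drift $x\log|x|$ is too small for their estimates; Theorem~\ref{thm:stable} shows that with additive noise it causes no divergence. For diffusion samplers, moment bounds for higher-order schemes are proved under linear growth in \cite{pfarr}, and finiteness of moments on a fixed grid under polynomial growth in \cite{strasman}. Brosse and Dalalyan \cite{brosse} treat amplification by the learned map as a quantity separate from score error. Nonexplosion under logarithmic growth conditions is classical \cite{bihari,fangzhang}. It does not decide our question, since the bound $\lambda|x|\Lambda(|x|)$ prevents explosion for every $\lambda$. Our Lyapunov function is a radial version of the drift-removing change of variables of \cite{zvonkin}, and the stopping argument in Section~\ref{sec:inward} follows the approach of \cite{hj}. The effect of an unresolved oscillating potential on an explicit method has been studied for gradient descent in \cite{kongtao}.

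\section{Setup}

Let $X_0$ have a law $\mu_0$ supported in $\{|x|\le M\}\subset\R^d$, and let $X_t$ be $X_0$ plus independent $N(0,tI_d)$ noise. We write $p_t$ for both the law and the density of $X_t$. Fix $0<\delta<T$ and put $\tau=T-\delta$. By Tweedie's identity, $s_t(x)=\nabla\log p_t(x)=(D_t(x)-x)/t$ with $D_t(x)=\E[X_0\mid X_t=x]$. Differentiating the posterior mean gives
\[
\nabla D_t(x)=\frac{\operatorname{Cov}(X_0\mid X_t=x)}{t},
\qquad
\partial_tD_t(x)=\frac{\operatorname{Cov}(X_0,|x-X_0|^2\mid X_t=x)}{2t^2}.
\]
Hence there is $L<\infty$ such that, on $[\delta,T]\times\R^d$,
\begin{equation}
|s_t(x)|+|\partial_ts_t(x)|\le L(1+|x|),
\qquad
\|\nabla s_t(x)\|\le L,
\qquad
x\cdot s_t(x)\le L\,\mathbf 1_{\{|x|\le M\}}.
\label{eq:exact}
\end{equation}
The density $p_T$ has Gaussian upper and lower bounds.

The learned reverse-time SDE and the learned probability flow ODE are
\begin{equation}
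dZ_u=\hs_{T-u}(Z_u)\,du+dB_u
\qquad\text{and}\qquad
\dot Z_u=\tfrac12\hs_{T-u}(Z_u),
\label{eq:continuous}
\end{equation}
with $0\le u\le\tau$ and $Z_0\sim p_T$. On a grid $T=t_K>\dots>t_0=\delta$ with $h_k=t_{k+1}-t_k$, the Euler--Maruyama chain is
\begin{equation}
Y_k=Y_{k+1}+h_k\hs_{t_{k+1}}(Y_{k+1})+\sqrt{h_k}\,\xi_k,
\qquad k=K-1,\dots,0.
\label{eq:em}
\end{equation}
Here and below $Y_K\sim p_T$ and the $\xi_k\sim N(0,I_d)$ are all independent.

\paragraph{Explicit schemes.}
For positive integers $m,H,K$, let $\cM_K(m,H)$ be the class of $m$-stage recursions
\begin{equation}
Y_{k,i}=Y_{k+1}+\sum_{j<i}a_{kij}\,\hs_{t_{kj}}(Y_{k,j})+\sigma_{ki}\xi_k
\quad(1\le i\le m+1),
\qquad Y_k=Y_{k,m+1},
\label{eq:scheme}
\end{equation}
whose deterministic coefficients satisfy
\[
t_{kj}\in[\delta,T],\qquad a_{kij}\ge0,\qquad \sum_{j<i}a_{kij}\le\frac HK,\qquad 0\le\sigma_{ki}\le\sqrt{\frac HK}.
\]
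The \emph{weight} of step $k$ is $w_k=\sum_ja_{k,m+1,j}$, and the weight of the scheme is $w=\sum_kw_k$.

A \emph{consistent sampler} is a sequence of such schemes, with $m,H$ fixed and $K\to\infty$, attached to grids with $h_k\le H/K$ and $t_{kj}\in[t_k,t_{k+1}]$. We require, uniformly in $k$,
\[
(w_k,\sigma_{k,m+1}^2)=
\begin{cases}
(h_k,h_k)+O(K^{-2})&\text{for the SDE},\\
(h_k/2,0)+O(K^{-2})&\text{for the ODE}.
\end{cases}
\]
Then $w=\bar w+O(1/K)$, where $\bar w=\tau$ for the SDE and $\bar w=\tau/2$ for the ODE. We couple the sampler to $Z$ through $Y_K=Z_0$ and $\sqrt{h_k}\,\xi_k=B_{T-t_k}-B_{T-t_{k+1}}$.

Examples are \eqref{eq:em}, ancestral DDPM sampling \cite{ddpm} (noise variance $h_kt_k/t_{k+1}$), and DDIM \cite{ddim} ($w_k=t_{k+1}-\sqrt{t_kt_{k+1}}$). So are the deterministic and stochastic Heun methods, the midpoint method, and the classical fourth-order Runge--Kutta method. Uniform grids, geometric grids, and the power-law grids of \cite{edm} are all allowed.

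\paragraph{The growth scale.}
Define $\Lambda(r)=1$ for $r\le e$ and $\Lambda(r)=\log r\cdot\Lambda(\log r)$ for $r>e$. Put
\[
S(r)=\int_1^r\frac{dy}{y\Lambda(y)},\qquad r\ge1.
\]
Up to an additive constant, $S$ is the generalized logarithm of \cite{clenshaw}. The function $\Lambda$ is nondecreasing and locally Lipschitz. Lemma~\ref{lem:lambda} verifies that
\begin{gather}
S(e^r)=S(r)+1,\qquad
\Lambda(ar)\le a\Lambda(r)\quad(a\ge1),\qquad
\frac{r\Lambda'(r)}{\Lambda(r)}\le\frac2{\log r}\quad(\text{a.e. }r>e),
\label{eq:lambda1}\\
\log r\,\log\log r\le\Lambda(r)\le\log r\,(\log\log r)^2\le(\log r)^2\qquad(r\ge e^e).
\label{eq:lambda2}
\end{gather}

\paragraph{Notation.}
The process $U$ is the solution of \eqref{eq:continuous} with $s$ in place of $\hs$, so that $U_u\sim p_{T-u}$. We write $\Law$ for law, $\TV$ for total variation distance, and $\mathcal P_p(\R^d)$ for the laws with finite $p$th moment. The constants $c,C>0$ may change from line to line and never depend on $K$.

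\section{Instability just above linear growth}

The identity $S(e^r)=S(r)+1$ explains the threshold. It says that the flow of $\dot r=\lambda r\Lambda(r)$ carries $r$ to $e^r$ in time exactly $1/\lambda$. The exponential of a Gaussian variable has moments of all orders. At any later time the flow exceeds $e^{Cr^2}$ for every $C$ and all large $r$, and no positive moment is left. Our task is to make the discretizations follow this flow while the continuous process does not.

\subsection{One gradient field for all schemes and grids}

\begin{theorem}[Wasserstein divergence at iterated-logarithm growth]
\label{thm:main}
Let $d\ge1$, let $\mu_0$ be any compactly supported law on $\R^d$, and fix $0<\delta<T$. For every $\lambda>0$ and $\eps\in(0,1]$ there is a radial $V\in C^\infty(\R^d)$ with
\begin{equation}
|V(x)|\le\eps,\qquad|\nabla V(x)|\le\lambda|x|\Lambda(|x|),\qquad x\in\R^d,
\label{eq:V}
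\end{equation}
such that the field $\hs_t=s_t+\nabla V$ has the following properties.
\begin{enumerate}
\item \emph{Accuracy of score and density.} We have $\sup_{t\in[\delta,T]}\E_{p_t}|\hs_t-s_t|^2\le\eps$. Moreover, $\hs_t$ is the score of a probability density $\widehat p_t$ with $e^{-2\eps}\le\widehat p_t/p_t\le e^{2\eps}$ on $\R^d$.

\item \emph{Nearly exact continuous dynamics with Gaussian tails.} Each equation in \eqref{eq:continuous} has a unique nonexplosive strong solution. For some $c>0$,
\[
\E\exp\Bigl(c\sup_{u\le\tau}|Z_u|^2\Bigr)<\infty,
\qquad
\TV\bigl(\Law((Z_u)_{u\le\tau}),\Law((U_u)_{u\le\tau})\bigr)\le\eps.
\]

\item \emph{Simultaneous failure of explicit schemes.} For all $m,H$ and every $w_*>1/\lambda$ there are $c,C,K_0>0$ such that every scheme in $\cM_K(m,H)$ with $K\ge K_0$ and $w\ge w_*$ satisfies
\begin{equation}
\Pp\bigl(|Y_0|\ge\exp(cK\log\log K)\bigr)\ge e^{-CK}.
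\label{eq:tail}
\end{equation}
Every consistent sampler converges in probability to $Z_\tau$. If $\lambda\bar w>1$, then nevertheless
\[
\E|Y_0|^q\longrightarrow\infty,
\qquad
W_p(\Law(Y_0),\nu)\longrightarrow\infty
\]
for all $q>0$, $p\ge1$ and $\nu\in\mathcal P_p(\R^d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\medskip\noindent\textbf{Step 1: assign random signs to thin shells.}\quad
Let $\varrho$ be a smooth probability density supported in $[0,1]$, and set $G(r)=\lambda\int\Lambda(r-y)\varrho(y)\,dy$. Then $G$ is smooth and nondecreasing. By \eqref{eq:lambda1},
\begin{equation}
\lambda\Lambda(r-1)\le G(r)\le\lambda\Lambda(r),
\qquad
\frac{rG'(r)}{G(r)}\longrightarrow0\quad(r\to\infty).
\label{eq:G}
\end{equation}
For a large radius $R\ge M+3$, define nodes and intervals by
\[
r_0=R,\qquad r_{n+1}=r_n+e^{-r_n^3},\qquad I_n=[r_{n-1},r_{n+1}]\quad(n\ge1).
\]
The nodes tend to infinity. For $n\ge1$, choose a smooth nondecreasing $\psi_n$ that equals $0$ up to $r_{n-1}$ and $1$ from $r_n$ on. Put $\varphi_n=\psi_n-\psi_{n+1}$. Then $\varphi_n\ge0$ is supported in $I_n$ and $\varphi_n(r_n)=1$. The sum $\sum_n\varphi_n=\psi_1$ is at most one, and equals one on $[r_1,\infty)$.

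Let $\omega_1,\omega_2,\dots$ be independent uniform signs, and define
\begin{equation}
v(r)=\sum_{n\ge1}\omega_n\int_0^r\varphi_n(y)\,yG(y)\,dy,
\qquad V(x)=v(|x|),
\qquad
\nabla V(x)=G(|x|)\,x\sum_{n\ge1}\omega_n\varphi_n(|x|).
\label{eq:construction}
\end{equation}
For every choice of signs, $V$ is smooth, vanishes on $\{|x|\le R\}$, and obeys the gradient bound in \eqref{eq:V}.

Let $c_n=\int\varphi_n(y)\,yG(y)\,dy$. For every $y\in I_n$ we have $c_n\le2e^{-(y-1)^3}(y+1)G(y+1)$. Therefore
\[
\sum_nc_n^2\le2\int_R^\infty e^{-(y-1)^3}(y+1)^2G(y+1)^2\,dy\longrightarrow0\qquad(R\to\infty).
\]
At each $r$, at most two of the integrals defining $v(r)$ differ from both $0$ and $c_n$. So
\[
\sup|V|\le\sup_N\Bigl|\sum_{n\le N}\omega_nc_n\Bigr|+2\sup_nc_n .
\]
By Kolmogorov's maximal inequality, $\sup|V|\le\eps$ with probability at least $3/4$ once $R$ is large.

For large $R$, each interval $[R+l,R+l+1]$, $l=0,1,\dots$, contains at least $R+l$ nodes $r_n$ with $n\ge1$. With probability at least $1-2^{1-R}\ge3/4$, each of these intervals thus contains a node with $\omega_n=-1$. Let $\Omega_0$ be the event that this holds and that $\sup|V|\le\eps$. It has probability at least $1/2$. Steps 2 and 3 apply to every $\omega\in\Omega_0$, and the conditions they put on $R$ do not depend on $\omega$.

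\medskip\noindent\textbf{Step 2: check the score and the density.}\quad
With $\xi\sim N(0,I_d)$ and $\bar X=M+\sqrt T|\xi|$,
\[
\sup_{t\in[\delta,T]}\E_{p_t}|\nabla V|^2\le\lambda^2\,\E\bigl[\bar X^2\Lambda(\bar X)^2\mathbf 1_{\{\bar X>R\}}\bigr].
\]
This is at most $\eps$ for large $R$. The density $\widehat p_t=p_te^V/\int p_te^V$ has score $\hs_t$ and satisfies the stated bounds.

\medskip\noindent\textbf{Step 3: cancel the oscillation in continuous time.}\quad
The field is smooth, so both equations have unique solutions up to explosion. For the SDE, let $\mathcal A=\hs_t\cdot\nabla+\frac12\Delta$ and
\[
f(x)=\int_0^{|x|}2re^{-2v(r)}\,dr .
\]
Then $\nabla f=2e^{-2V}x$ and $e^{-2}|x|^2\le f(x)\le e^2|x|^2$. The two terms of $\mathcal Af$ that contain $\nabla V$ cancel, and \eqref{eq:exact} gives
\[
\mathcal Af=e^{-2V}\bigl(d+2x\cdot s_t(x)\bigr)\le C.
\]
Hence $\Phi=\sqrt{1+f}$ satisfies $\mathcal A\Phi\le C$ and $|\nabla\Phi|\le C$. Up to the explosion time, It\^o's formula yields
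\[
e^{-1}|Z_u|\le\Phi(Z_u)\le\Phi(Z_0)+Cu+\int_0^u\nabla\Phi(Z_{u'})\cdot dB_{u'}.
\]
The stochastic integral has a bounded integrand, so its supremum on $[0,\tau]$ has Gaussian tails. This excludes explosion and proves the exponential moment bound.

For the ODE, consider a sphere $|x|=r_n$ with $\omega_n=-1$. On it, $x\cdot\hs_t(x)\le-G(r_n)r_n^2<0$, so no trajectory crosses it outward. On $\Omega_0$ this gives $\sup_u|Z_u|\le\max(|Z_0|,R)+2$.

In both cases, give $Z$ and $U$ the same initial state and the same Brownian motion, as in \cite{zhou}. They agree until $|U|$ reaches $R$. The total variation distance is therefore at most $\Pp(\sup_u|U_u|\ge R)$, which is at most $\eps$ for large $R$. We now fix $R$.

\medskip\noindent\textbf{Step 4: follow an outward reference chain.}\quad
Fix $m,H$. Put $A=3+\sqrt H$, let $\cB_K$ be the closed unit ball centered at $(A\sqrt K,0,\dots,0)$, and define
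\[
b_t(x)=s_t(x)+G_K(|x|)\,x,\qquad G_K(r)=G\bigl(\max(r,\sqrt K)\bigr).
\]
Take a scheme in $\cM_K(m,H)$ and deterministic vectors $\xi_k$ with $|\xi_k|\le1$. Let $y_{k,i}$ and $y_k$ be the points produced by \eqref{eq:scheme} from $y_K=y$, with $b$ in place of $\hs$. They do not depend on $\omega$. We claim that the following hold for large $K$, uniformly in the scheme and in the $\xi_k$.
\begin{itemize}
\item[(a)] None of the maps $y\mapsto y_{k,i}$ decreases any distance.
\item[(b)] If $y\in\cB_K$, then $2\sqrt K\le|y_{k,i}|\le Q:=\exp(C_2K\log K)$, for a constant $C_2\ge1$.
\item[(c)] If $y\in\cB_K$ and $w\ge w_*>1/\lambda$, then $\log|y_0|\ge cK\log\log K$.
\end{itemize}

\emph{Proof of (a).} By \eqref{eq:exact} and \eqref{eq:G}, there is $\kappa=\kappa_K\to0$, with $\kappa\ge H/K$, such that
\begin{align}
|b_t(x)-G(|x|)x|&\le\kappa\,G(|x|)|x|&&(|x|\ge\sqrt K),\label{eq:b0}\\
\|\nabla b_t(x)-G_K(|x|)I_d\|&\le\kappa\,G_K(|x|)&&(|x|\ne\sqrt K).\label{eq:b1}
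\end{align}
Let $\vartheta=\arcsin\kappa$, and take $K$ so large that $2(m+1)\vartheta<\pi/2$. For $z\neq0$ and $0\le j\le2(m+1)$, the cone
\[
\cC_j(z)=\{x:\ x\cdot z\ge|x||z|\cos(j\vartheta)\}
\]
is convex. Integrating \eqref{eq:b1} along a segment gives
\[
|b_t(x)-b_t(x')-\bar G\,(x-x')|\le\kappa\bar G\,|x-x'|,
\]
where $\bar G>0$ is the average of $G_K(|\cdot|)$ on the segment. Thus $b_t(x)-b_t(x')$ makes an angle at most $\vartheta$ with $x-x'$.

Consider two chains whose difference is $z\ne0$ at the start of step $k$, and let $z_i$ be their difference at stage $i$. We show by induction that $z_i-z\in\cC_{i-1}(z)$. If this holds for all $j<i$, then $z_j\in\cC_{j-1}(z)$, so the difference of the values of $b$ at stage $j$ lies in $\cC_j(z)$. The noise cancels and $a_{kij}\ge0$, so convexity gives the claim for $i$. In particular $z_i\cdot z\ge|z|^2$. Composing over the steps proves (a).

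\emph{Proof of (b).} Put $\beta=\sqrt{H/K}$, and suppose that $z=y_{k+1}$ has $|z|\ge2\sqrt K$. Write $y_{k,i}=z+u_i+\sigma_{ki}\xi_k$. We show by induction that $u_i\in\cC_{2i-2}(z)$, starting from $u_1=0$. If this holds for $i$, then $z+u_i$ lies in the same cone and has norm at least $|z|$. The noise has norm at most $\beta\le\kappa|z|$. Hence $y_{k,i}\in\cC_{2i-1}(z)$ and $|y_{k,i}|\ge|z|-\beta\ge\sqrt K$. By \eqref{eq:b0}, the value of $b$ at $y_{k,i}$ lies in $\cC_{2i}(z)$, which continues the induction.

By \eqref{eq:b0}, \eqref{eq:G} and \eqref{eq:lambda1}, that value has norm at least
\[
(1-\kappa)(|z|-\beta)\,G(|z|-\beta)\ge(1-o(1))\,\lambda|z|\Lambda(|z|).
\]
Fix $\lambda'\in(0,\lambda)$ and take components along $z$. For large $K$ we obtain
\begin{equation}
|y_{k,i}|\ge|z|-\beta,\qquad
|y_k|\ge|z|+\lambda'w_k|z|\Lambda(|z|)-\beta.
\label{eq:onestep}
\end{equation}
Define
\[
x_K=2\sqrt K,\qquad x_k=x_{k+1}\bigl(1+\lambda'w_k\Lambda(x_{k+1})\bigr).
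\]
For $y\in\cB_K$ we have $|y|\ge x_K+K\beta$. Induction with \eqref{eq:onestep} gives $|y_k|\ge x_k+k\beta$ for every $k$, together with the lower bound in (b). The upper bound is Lemma~\ref{lem:majorant}, applied to $b$ with $\cR=3A\sqrt K$ and $C_1=2L$.

\emph{Proof of (c).} Choose $\lambda'<\lambda$ and $\gamma>0$ with $(1+\gamma)/\lambda'+3\gamma<w_*$. Call step $k$ \emph{early} if $\lambda'H\Lambda(x_{k+1})\le\gamma K$. The early steps come first. By \eqref{eq:lambda2}, they all start below $e^K$ when $K$ is large. For an early step, $\zeta=\lambda'w_k\Lambda(x_{k+1})$ is at most $\gamma$, and \eqref{eq:lambda1} gives
\[
S(x_k)-S(x_{k+1})\ge\int_1^{1+\zeta}\frac{da}{a^2\Lambda(x_{k+1})}=\frac{\lambda'w_k}{1+\zeta}\ge\frac{\lambda'w_k}{1+\gamma}.
\]
On the other hand,
\[
S(e^K)-S(x_K)\le1+S(K)-S(\sqrt K)\le1+\frac{\log\sqrt K}{\Lambda(\sqrt K)}=1+o(1).
\]
Every early step except the last also ends below $e^K$, and the last has weight at most $H/K$. So the early steps have total weight at most $(1+\gamma)/\lambda'+o(1)$. For large $K$, the remaining steps have total weight at least $3\gamma$.

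Since $Kw_k/H\le1$, concavity of the logarithm gives
\begin{equation}
\log\frac{x_k}{x_{k+1}}\ge\frac{Kw_k}H\log\Bigl(1+\frac{\lambda'H\Lambda(x_{k+1})}K\Bigr).
\label{eq:late}
\end{equation}
After the early steps, the logarithm on the right is at least $\log(1+\gamma)$. A further block of steps of total weight between $\gamma$ and $2\gamma$ therefore leads to $\log x_k\ge c_1K$, where $c_1=\gamma\log(1+\gamma)/H$. From then on $\Lambda(x_k)\ge c_1K\log(c_1K)$, so the logarithm on the right of \eqref{eq:late} is at least $\frac12\log\log K$. Weight at least $\gamma$ remains. Hence $\log|y_0|\ge\log x_0\ge\frac\gamma{2H}K\log\log K$.

\medskip\noindent\textbf{Step 5: find initial states that see only outward signs.}\quad
Let $\pi_K$ be the uniform probability measure on $\cB_K$. We claim that almost every $\omega$ has the following property. For all $m,H$, all sufficiently large $K$, all schemes in $\cM_K(m,H)$ and all vectors with $|\xi_k|\le1$,
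\begin{equation}
\pi_K\bigl\{y:\text{ the chains for $\hs$ and for $b$ started at $y$ coincide}\bigr\}\ge\tfrac12\,8^{-mK}.
\label{eq:selection}
\end{equation}
By countability we may fix $m,H$. We reduce to finitely many schemes and noise vectors, and then use concentration in $\omega$.

Collect all $t_{kj},a_{kij},\sigma_{ki},\xi_k$ into a parameter $\theta$. It has $O(K)$ coordinates, each bounded by a constant. On $[\delta,T]\times\{|x|\le Q\}$, the bounds \eqref{eq:exact}, \eqref{eq:lambda2} and \eqref{eq:b1} show that $|b|+|\partial_tb|\le CQ^2$, and that $b_t$ is $K^3$-Lipschitz for large $K$.

Compare two reference chains from the same $y\in\cB_K$ whose admissible parameters differ by at most $e^{-Q^4}$ in each coordinate. By (b), both stay in $\{|x|\le Q\}$. If their discrepancy so far is at most $D$, then at the next stage it is at most $(1+HK^3)D+CQ^2e^{-Q^4}$. There are $(m+1)K$ stages. For large $K$, all discrepancies are therefore at most
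\[
e^{CK\log K}e^{-Q^4}\le\eta:=\tfrac14e^{-(Q+1)^3}.
\]
Choose an $e^{-Q^4}$-net $\mathcal T_K$ of admissible parameters, in the maximum norm, with
\begin{equation}
\log\#\mathcal T_K\le CKQ^4=e^{O(K\log K)}.
\label{eq:net}
\end{equation}

Fix $\theta\in\mathcal T_K$. For $y\in\cB_K$, let $J(y)$ be the set of $n$ such that $I_n$ comes within $\eta$ of one of the $mK$ radii $|y_{k,j}|$, $j\le m$. An interval of length $2\eta$ inside $[0,Q+1]$ contains at most one node, so it meets at most three of the $I_n$. Thus $\#J(y)\le3mK$. The random variable
\[
P_\theta(\omega)=\pi_K\{y:\ \omega_n=1\text{ for all }n\in J(y)\}
\]
depends on finitely many signs, and $\E_\omega P_\theta\ge8^{-mK}$.

Changing $\omega_n$ changes $P_\theta$ by at most $d_n=\pi_K\{y:n\in J(y)\}$, and $\sum_nd_n\le3mK$. If $d_n>0$, then (b) forces $2\sqrt K-1\le r_{n-1}\le Q+1$. The shell $\{x:\operatorname{dist}(|x|,I_n)\le\eta\}$ then has volume at most
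\[
Cr_{n-1}^{d-1}e^{-r_{n-1}^3}\le e^{-2K^{3/2}}
\]
for large $K$. By (a), each map $y\mapsto y_{k,j}$ has a $1$-Lipschitz inverse on its range. The preimage of the shell therefore has no larger volume. Hence $d_n\le CKe^{-2K^{3/2}}$, and $\sum_nd_n^2\le e^{-K^{3/2}}$ for large $K$.

The bounded differences inequality \cite{mcdiarmid} states the following. If a function of independent variables changes by at most $d_n$ when the $n$th variable is changed, then it lies at least $a$ below its mean with probability at most $\exp(-2a^2/\sum_nd_n^2)$. Here it gives
\[
\Pp_\omega\bigl(P_\theta<\tfrac12\,8^{-mK}\bigr)\le\exp\bigl(-\tfrac12\,64^{-mK}e^{K^{3/2}}\bigr).
\]
By \eqref{eq:net}, these bounds are summable over $\theta\in\mathcal T_K$ and over $K$. By the Borel--Cantelli lemma, almost surely $P_\theta\ge\frac128^{-mK}$ for all large $K$ and all $\theta\in\mathcal T_K$.

Now take any admissible parameter $\theta'$, a net point $\theta$ within $e^{-Q^4}$ of it, and a point $y$ counted by $P_\theta$. Each evaluation radius of the reference chain for $\theta'$ is within $\eta$ of the corresponding radius for $\theta$. It therefore lies only in intervals $I_n$ with $\omega_n=1$. It also exceeds $\max(r_1,\sqrt K)$ for large $K$. By \eqref{eq:construction}, $\hs$ and $b$ agree at every evaluation point of this reference chain. The two chains thus agree stage by stage, which proves \eqref{eq:selection}.

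\medskip\noindent\textbf{Step 6: compare growth with probability.}\quad
Fix $\omega\in\Omega_0$ with the property of Step 5. This fixes $V$. The event that all $|\xi_k|\le1$ has probability at least $e^{-CK}$, and $p_T\ge e^{-CK}$ on $\cB_K$. Conditioning on the noise and applying \eqref{eq:selection} and (c) proves \eqref{eq:tail}.

Convergence in probability is Lemma~\ref{lem:probability}. If $\lambda\bar w>1$, take $w_*$ strictly between $1/\lambda$ and $\bar w$. Then, for large $K$,
\[
\E|Y_0|^q\ge\exp(cqK\log\log K-CK),
\]
which tends to infinity. Finally, $W_p(\Law(Y_0),\nu)\ge(\E|Y_0|^p)^{1/p}-(\int|x|^p\,d\nu)^{1/p}$.
\end{proof}

The proof of \eqref{eq:tail} uses only a Gaussian lower bound on the initial density. It applies equally to the usual initialization $N(0,TI_d)$.

\section{Stability from a growth bound}

We now show that the growth in Theorem~\ref{thm:main} cannot be lowered, even by a constant factor. Consider fields with
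\begin{equation}
|\hs_t(x)|\le\lambda|x|\Lambda(|x|)+C_0(1+|x|).
\label{eq:envelope}
\end{equation}
By \eqref{eq:exact}, imposing this bound on $\hs-s$ instead only changes $C_0$.

\subsection{Moment control up to and including the critical constant}

\begin{theorem}[Grid-uniform moments]
\label{thm:stable}
Let $\hs$ be measurable and satisfy \eqref{eq:envelope}. For all $m,H$ and $q>0$ there is $C<\infty$ such that
\[
\E\max_{k,i}|Y_{k,i}|^q\le C
\]
for every $K$ and every scheme in $\cM_K(m,H)$ with $\lambda w\le1+H/K$. The constant depends on the field only through $\lambda$ and $C_0$.
\end{theorem}

\begin{proof}
We use the scalar majorants $x_{k,i}$ of Lemma~\ref{lem:majorant}, with $C_1=2C_0$ and $\cR=R_0+|Y_K|+\Xi$. Here $R_0$ is a large constant and $\Xi$ is the largest accumulated noise. We have
\[
\Xi\le\max_k\Bigl|\sum_{l>k}\sigma_{l,m+1}\xi_l\Bigr|+\Bigl(\frac HK\sum_k|\xi_k|^2\Bigr)^{1/2}.
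\]
Apply L\'evy's maximal inequality to the first term and Jensen's inequality to the second. This gives $\E e^{c\cR^2}\le C$, uniformly in $K$ and in the scheme. It thus suffices to prove the pathwise bound
\begin{equation}
x_{k,i}\le\exp(\cR^{7/4}).
\label{eq:pathwise}
\end{equation}
If $K\le\cR^{3/2}$, this follows from \eqref{eq:crude} once $R_0$ is large.

Suppose that $K>\cR^{3/2}$. Put $E=\exp(\cR^{5/4})$ and $\kappa=\cR^{-1/5}$, and recall that $F(r)=r(\lambda\Lambda(r)+C_1)$. For $r\le2E$ and large $R_0$, \eqref{eq:lambda2} gives
\[
\frac HK\,\frac{F(r)}r\le C\cR^{-1/4}(\log\cR)^2\le\frac\kappa2 .
\]
If $x_{k+1}\le E$, induction over the stages now shows that $x_{k,i}\le(1+\kappa)x_{k+1}$. Since $F(ar)\le a^2F(r)$ for $a\ge1$,
\[
S(x_k)-S(x_{k+1})\le\frac{x_k-x_{k+1}}{x_{k+1}\Lambda(x_{k+1})}\le(1+\kappa)^2w_k\Bigl(\lambda+\frac{C_1}{\Lambda(\cR)}\Bigr).
\]
Assume that some $x_k$ exceeds $E$, and sum this inequality up to and including the first such step. Using $w\le H$, we get
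\[
S(E)-S(\cR)\le(1+\kappa)^2\Bigl(1+\frac HK+\frac{HC_1}{\Lambda(\cR)}\Bigr)\le1+\frac C{\log\cR}.
\]
But \eqref{eq:lambda1} and \eqref{eq:lambda2} give
\[
S(E)-S(\cR)=1+S(\cR^{5/4})-S(\cR)\ge1+\frac{\log\cR}{4\Lambda(\cR^{5/4})}\ge1+\frac1{5(\log\log\cR^{5/4})^2}.
\]
For large $R_0$ these bounds are incompatible. Hence $x_k\le E$ and $x_{k,i}\le2E$ for all $k,i$, which proves \eqref{eq:pathwise}.
\end{proof}

The proof uses nothing about scores. It covers any drift satisfying \eqref{eq:envelope} and any initial law with Gaussian tails, including a point mass.

\subsection{The exact threshold for Wasserstein convergence}

\begin{corollary}[Sharp dichotomy]
\label{cor:dichotomy}
Fix a consistent sampler and $\lambda\ge0$. The following are equivalent.
\begin{enumerate}
\item $\lambda\bar w\le1$. That is, $\lambda\tau\le1$ for the SDE and $\lambda\tau\le2$ for the ODE.
\item For every field that is locally Lipschitz in $(t,x)$ and satisfies \eqref{eq:envelope} for some $C_0$, the endpoint $Z_\tau$ has all moments, and $W_p(\Law(Y_0),\Law(Z_\tau))\to0$ for every $p\ge1$.
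\item There are $\eps\in(0,1]$ and $q>0$ such that $\liminf_K\E|Y_0|^q<\infty$ for every smooth field that satisfies \eqref{eq:envelope} for some $C_0$ and has properties 1 and 2 of Theorem~\ref{thm:main}.
\end{enumerate}
For the SDE with $\lambda\tau\le1$, the fields in statement 2 also satisfy
\begin{equation}
\lim_{K\to\infty}W_p(\Law(Y_0),p_\delta)\le C\,\mathcal E_{\mathrm{score}}^{\frac12(\frac1p-\frac1q)},\qquad 1\le p<q,
\label{eq:certificate}
\end{equation}
where $C$ depends on the field only through $\lambda$ and $C_0$.
\end{corollary}

\begin{proof}
Assume statement 1. Since $S$ is unbounded, $\int^\infty dr/F(r)=\infty$. Pathwise comparison with the solution of $\dot r=F(r)$, started at $1+|Z_0|+\sup_{u\le\tau}|B_u|$, shows that $Z$ does not explode \cite{bihari}. Lemma~\ref{lem:probability} gives $Y_0\to Z_\tau$ in probability. After enlarging $H$, Theorem~\ref{thm:stable} bounds all moments of $Y_0$, and Fatou's lemma gives the same bounds for $Z_\tau$. So $Y_0\to Z_\tau$ in every $L^p$, which proves statement 2. Statement 2 implies statement 3 with $q=1$. If statement 1 fails, Theorem~\ref{thm:main} contradicts statement 3.

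For \eqref{eq:certificate} we argue as in \cite[Section 4]{zhou}, where the denoiser is bounded. Girsanov's theorem, with localization as in \cite{chen}, gives $\KL(\Law(U)\|\Law(Z))\le\frac12\mathcal E_{\mathrm{score}}$. By Pinsker's inequality, $U_\tau$ and $Z_\tau$ can be coupled so that they differ with probability at most $\frac12\sqrt{\mathcal E_{\mathrm{score}}}$. H\"older's inequality and the bound on $q$th moments finish the proof.
\end{proof}

In the range $1<\lambda\tau\le2$, the field of Theorem~\ref{thm:main} separates the two kinds of sampler. Every consistent sampler for the SDE diverges in every $W_p$, and every consistent sampler for the ODE converges in every $W_p$.

\section{A second threshold for inward perturbations}
\label{sec:inward}

The field of Theorem~\ref{thm:main} points outward on many shells, whereas the perturbation in \cite{zhou} always points inward. We now ask how slowly an inward perturbation can grow. Consider
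\begin{equation}
\hs_t(x)=s_t(x)-\Gamma(|x|)\,x,
\label{eq:inward}
\end{equation}
where $\Gamma\ge0$ is smooth and vanishes near zero. We use the Euler--Maruyama chain \eqref{eq:em} on grids $t_j=\phi(j/K)$. Here $\phi\in C^1[0,1]$ is convex, with $\phi(0)=\delta$, $\phi(1)=T$ and $\phi'(0)>0$. Put $\bar h=\phi'(1)$. Thus $\bar h=\tau$ for uniform grids, and $\bar h=T\log(T/\delta)$ for the geometric grids of \cite{zhou}.

A \emph{gauge} is a smooth, nondecreasing, unbounded function $g:[0,\infty)\to[e,\infty)$ with $rg'(r)/g(r)\to0$. Every gauge satisfies $g(r)=r^{o(1)}$, and $g(ar)\sim g(r)$ for fixed $a>0$. Define
\[
\Psi(r)=\int_1^r\frac{dy}{y\log g(y)},
\qquad
\Theta(r)=\frac{\Psi(e^{r^2})-\Psi(r)}{g(r)}.
\]
The numerator of $\Theta$ estimates the number of overshooting steps needed to go from $r$ to $e^{r^2}$. The grid whose overshoot begins at radius $r$ has about $\bar hg(r)/2$ steps. The test compares these two numbers.

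\begin{theorem}[Integral test for inward perturbations]
\label{thm:inward}
Let $g$ be a gauge.
\begin{enumerate}
\item \emph{Divergence.} Suppose that $\limsup_{r\to\infty}\Theta(r)<\bar h/2$ and that $\Gamma(r)\ge g(r)$ for large $r$. Then the field \eqref{eq:inward} has $\E|Y_0|^q\to\infty$ for every $q>0$.
\item \emph{Stability.} Suppose that $\liminf_{r\to\infty}\Theta(r)>\bar h/2$ and that $\Gamma(r)\le g(r)$ for large $r$. Then the field \eqref{eq:inward} has $\sup_K\E|Y_0|^q<\infty$ for every $q>0$.
\item \emph{Fields without radial structure.} The conclusion of part 2 also holds for every measurable field such that, for some $\beta\in(0,1)$,
\[
x\cdot\hs_t(x)\le C(1+|x|^2),\qquad|\hs_t(x)|\le C(1+|x|)\exp\bigl((\log(e+|x|))^\beta\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\medskip\noindent\textbf{Step 1: start the overshoot.}\quad
Assume the hypotheses of part 1. Since $\Theta$ is bounded at infinity,
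\[
\frac{r^2-\log r}{\log g(e^{r^2})}\le Cg(r)=r^{o(1)}.
\]
Consequently,
\begin{equation}
\log g(y)\ge(\log y)^{3/4}\qquad\text{for large }y.
\label{eq:glower}
\end{equation}
Choose $\theta>\limsup\Theta$ and $\kappa\in(0,\frac12)$ with $\theta(2+4\kappa)/\bar h<1-2\kappa$. Let $r=r_K\to\infty$ solve $g(r)=(2+4\kappa)K/\bar h$. Then $K=r^{o(1)}$, and \eqref{eq:glower} gives $(\log r)^2=o(K)$.

We work on the event that $|Y_K|\ge r$ and that $|\xi_k|\le1$ for all $k$. Its probability is at least $e^{-C_3r^2}$ for a constant $C_3$. For large $K$, \eqref{eq:exact} shows that $|Y_{k+1}|\ge r$ implies
\begin{equation}
|Y_k|\ge\bigl(h_kg(|Y_{k+1}|)-1-\kappa\bigr)|Y_{k+1}|.
\label{eq:overshoot}
\end{equation}
Let $n_1=\lceil(\log r)^2/\log(1+\kappa)\rceil=o(K)$. The first $n_1$ steps have $h_k\sim\bar h/K$, so $h_kg(r)\ge2+2\kappa$. Each of them multiplies the norm by at least $1+\kappa$. After these steps the norm is at least $\exp((\log r)^2)$.

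\medskip\noindent\textbf{Step 2: count the remaining steps.}\quad
For $y\ge\exp((\log r)^2)$, \eqref{eq:glower} gives $\log g(y)\ge(\log r)^{3/2}$, while $\log K=o(\log r)$. Also $h_k\ge\phi'(0)/K$. By \eqref{eq:overshoot}, a step from norm $y$ therefore reaches norm at least $y'=yg(y)^{1-\kappa/2}$.

Since $g$ is a gauge, $\log g(y')\le\log g(y)+o(1)\log(y'/y)=(1+o(1))\log g(y)$. For large $K$ this gives
\[
\Psi(y')-\Psi(y)\ge\frac{(1-\kappa/2)\log g(y)}{\log g(y')}\ge1-\kappa.
\]
Fix $A\ge1$. For large $K$ we have $\exp((\log r)^2)\ge Ar$ and $\theta g(Ar)\le(1-2\kappa)K$. Hence
\[
\Psi(|Y_0|)\ge\Psi(Ar)+(1-\kappa)(K-n_1)\ge\Psi(Ar)+\theta g(Ar)\ge\Psi(e^{A^2r^2}).
\]
Thus $\E|Y_0|^q\ge\exp((qA^2-C_3)r_K^2)$. Taking $qA^2>C_3$ proves part 1.

\medskip\noindent\textbf{Step 3: choose a stable radius.}\quad
In part 3, take the gauge $g(r)=\exp((\log(e+r))^\beta)$. In both parts 2 and 3 we then have $|\hs_t(x)|\le C(1+|x|)g(|x|)$. We claim that there are radii $r_K\to\infty$ such that, for each fixed $a\in(0,1]$ and all large $K$,
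\begin{align}
|x+h_k\hs_t(x)|^2&\le(1+C/K)|x|^2+C/K&&(|x|\le r_K),\label{eq:inside}\\
\Psi(e^{ar^2})-\Psi(r)&\ge K&&(r\ge r_K).\label{eq:outside}
\end{align}

In part 2, let $g(r_K)=2K/\bar h$. For large $K$ we have $0\le h_k\Gamma\le2$ on $[0,r_K]$. So $|x+h_k\hs_t(x)|\le|x|+h_kL(1+|x|)$ for $|x|\le r_K$, which gives \eqref{eq:inside}. For $r\ge r_K$ and large $K$,
\[
\Psi(e^{ar^2})-\Psi(r)\ge\Theta(\sqrt a\,r)\,g(\sqrt a\,r)-\tfrac12\log(1/a)\ge\tfrac12\bar hg(r)\ge K.
\]

In part 3, let $g(r_K)^2=K$. Expanding the square gives \eqref{eq:inside}. For $r\ge r_K$ and large $K$,
\[
\Psi(e^{ar^2})-\Psi(r)\ge\frac{ar^2-\log r}{\log g(e^{ar^2})}\ge r^{1-\beta}\ge g(r)^2\ge K.
\]

\medskip\noindent\textbf{Step 4: stop the chain at the stable radius.}\quad
For $2\alpha h<1$,
\[
\E\exp\bigl(\alpha|z+\sqrt h\,\xi_k|^2\bigr)=(1-2\alpha h)^{-d/2}\exp\Bigl(\frac{\alpha|z|^2}{1-2\alpha h}\Bigr).
\]
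Choose $\alpha_*\in(0,1]$ with $\E e^{\alpha_*|Y_K|^2}<\infty$, and put $\alpha_k=\alpha_*(1+C_4/K)^{k-K}$ for a large constant $C_4$. Let $k_*$ be the largest $k$ with $|Y_k|>r_K$, and let $k_*=0$ if there is none. For large $K$, the identity above and \eqref{eq:inside} show that
\[
\exp\bigl(\alpha_k|Y_k|^2-C_4(K-k)/K\bigr),\qquad k=K,K-1,\dots,
\]
stopped at $k_*$, is a supermartingale. Since $\alpha_k\ge\alpha_*e^{-C_4}$, the variable $\cR=|Y_{k_*}|+\max_k\sqrt{h_k}|\xi_k|$ satisfies $\E e^{c\cR^2}\le C$.

If the chain never leaves the stable radius, then $|Y_0|\le\cR$. Otherwise $\cR>r_K$. For large $K$, if $x\ge\cR$ and $|Y_{k+1}|\le x$, then
\[
|Y_k|\le x\bigl(2+Cg(x)/K\bigr)\le xg(x),
\qquad
\Psi(xg(x))\le\Psi(x)+1.
\]
Iterating from $k_*$ and using \eqref{eq:outside} gives $\Psi(\max(|Y_0|,\cR))\le\Psi(\cR)+K\le\Psi(e^{a\cR^2})$. In both cases $|Y_0|\le\cR+e^{a\cR^2}$. Taking $a\le c/q$ bounds $\E|Y_0|^q$ uniformly for large $K$. For each of the finitely many other $K$, the moment is finite because the field has polynomial growth.
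\end{proof}

Part 3 shows that no coercive field can defeat Euler--Maruyama on these grids at the growth rate of Theorem~\ref{thm:main}. Coercive counterexamples do exist below every power, as the next result shows.

\begin{corollary}[Coercive counterexamples below every power]
\label{cor:family}
For $b\in(0,1]$, let $g_b$ be a gauge with
\[
\log g_b(r)=\log r\cdot\exp\bigl(-\tfrac12(\log\log r)^b\bigr)\qquad\text{for large }r.
\]
In \eqref{eq:inward} take $\Gamma=\chi_Rg_b$, where $\chi_R$ increases smoothly from $0$ to $1$ on $[R,R+1]$. Given $\eps>0$, for large $R$ this field has $\sup_t\E_{p_t}|\hs_t-s_t|^2\le\eps$, has property 2 of Theorem~\ref{thm:main}, and satisfies
\[
x\cdot\hs_t(x)\le C-g_b(|x|)|x|^2 .
\]
Its Euler--Maruyama endpoints converge in probability to $Z_\tau$. If $b<1$, their positive moments all diverge, as does their $W_p$ distance from any law in $\mathcal P_p(\R^d)$. If $b=1$, they converge in every $W_p$.
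\end{corollary}

\begin{proof}
The coercive bound follows from \eqref{eq:exact}. We also have $x\cdot\hs_t(x)\le L$. So Steps 2 and 3 of Theorem~\ref{thm:main} give the error bound and property 2, now with $f(x)=|x|^2$ for both equations. Lemma~\ref{lem:probability} gives convergence in probability.

The derivative of $\ell\mapsto\ell\exp(-\frac12(\log\ell)^b)$ is eventually positive and tends to zero, so such gauges exist. Substituting $u=\log\log y$ gives, for large $r$,
\[
\Theta(r)=\frac1{g_b(r)}\int_{\log\log r}^{2\log r}e^{u^b/2}\,du.
\]
If $b<1$, the integral is $\exp(O((\log r)^b))$ and $g_b(r)=\exp((\log r)^{1-o(1)})$, so $\Theta\to0$. If $b=1$, the integral is asymptotic to $2r$ and $g_1(r)=e^{\sqrt{\log r}}$, so $\Theta\to\infty$. Theorem~\ref{thm:inward} gives the moment statements. The Wasserstein statements follow as in Theorem~\ref{thm:main} and Corollary~\ref{cor:dichotomy}.
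\end{proof}

Since $\lambda r^\alpha\ge g_{1/2}(r)$ for large $r$, part 1 of Theorem~\ref{thm:inward} also covers every field in \cite[Theorem 3.1]{zhou}.

\section{Discussion}

A growth bound turns on-path accuracy into a Wasserstein guarantee exactly up to the rate $|x|\Lambda(|x|)/\tau$ for stochastic samplers. Beyond that rate, the guarantee is not restored by a gradient field, by uniformly accurate densities, or by Gaussian tails of the continuous process. The threshold depends on the solver only through its weight, so it is the same for methods of every order in the class considered. Requiring the error to point inward moves the threshold much higher, but not as far as any power.

These are worst-case statements. The field of Theorem~\ref{thm:main} oscillates extremely fast, and we make no claim that training produces such fields. Its proof uses nonnegative coefficients and steps of size $O(1/K)$. The sharp constant for methods with negative coefficients, such as extrapolating multistep solvers, remains open. Theorem~\ref{thm:inward} leaves undecided the gauges with $\liminf\Theta\le\bar h/2\le\limsup\Theta$.

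\appendix

\section{Auxiliary estimates}

This appendix proves the properties of $\Lambda$ and two elementary facts about the schemes \eqref{eq:scheme}.

\begin{lemma}[The growth scale]
\label{lem:lambda}
The relations \eqref{eq:lambda1} and \eqref{eq:lambda2} hold.
\end{lemma}

\begin{proof}
We have $S(e)=1$. The substitution $y=e^z$ gives $S(e^r)-S(e)=S(r)$ for $r\ge1$.

Let $\iota(r)=r\Lambda'(r)/\Lambda(r)$. Then $\iota=0$ on $(0,e)$, and $\iota(r)=(1+\iota(\log r))/\log r$ for almost every $r>e$. Thus $\iota\le1$ on $(e,e^e)$, and by induction $\iota\le2/e$ beyond $e^e$. So $0\le\iota\le1$ almost everywhere. This gives $\Lambda(ar)\le a\Lambda(r)$ and $\iota(r)\le2/\log r$.

Integrating the last bound yields $\Lambda(r)\le(\log r)^2$ for $r\ge e$, and $\Lambda(r)\ge\log r$ by definition. Inserting these two bounds into $\Lambda(r)=\log r\cdot\Lambda(\log r)$ proves \eqref{eq:lambda2}.
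\end{proof}

\begin{lemma}[Scalar majorant]
\label{lem:majorant}
Let $F(r)=r(\lambda\Lambda(r)+C_1)$. For a scheme in $\cM_K(m,H)$, with arbitrary values of $Y_K$ and the $\xi_k$, put
\[
\Xi=\max_{k,i}\Bigl|\sigma_{ki}\xi_k+\sum_{l>k}\sigma_{l,m+1}\xi_l\Bigr|.
\]
Let $\cR\ge\max(e^e,|Y_K|+\Xi)$. Suppose that the field is bounded by $F(r)$ on $\{|x|\le r\}$ for every $r\ge\cR$. Define
\[
x_K=\cR,\qquad x_{k,i}=x_{k+1}+\sum_{j<i}a_{kij}F(x_{k,j}),\qquad x_k=x_{k,m+1}.
\]
Then $|Y_{k,i}|\le x_{k,i}$, and
\begin{equation}
\log x_{k,i}\le\log\cR+CK\log(K+\log\cR),
\label{eq:crude}
\end{equation}
where $C$ depends only on $\lambda,C_1,m,H$.
\end{lemma}

\begin{proof}
Unrolling \eqref{eq:scheme} writes $Y_{k,i}$ as $Y_K$, plus a noise term of norm at most $\Xi$, plus a nonnegative combination of earlier values of the field. The number $x_{k,i}$ is $\cR$ plus the same combination of earlier values of $F$. Induction gives $|Y_{k,i}|\le x_{k,i}$.

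Let $\ell$ be the logarithm of the largest majorant computed so far. By \eqref{eq:lambda2}, one stage increases $\ell$ by at most $\log(1+H(\lambda\ell^2+C_1))\le C\log\ell$. It therefore increases $\sqrt\ell$ by at most $C$. There are $(m+1)K$ stages, so $\ell\le C(K+\log\cR)^2$ throughout. Summing the increments $C\log\ell$ proves \eqref{eq:crude}.
\end{proof}

The last lemma is the usual localization argument, given for Euler's method in \cite{gyongy}.

\begin{lemma}[Convergence in probability]
\label{lem:probability}
Suppose that $\hs$ is locally Lipschitz in $(t,x)$ and that $Z$ does not explode. Then every consistent sampler satisfies $Y_0\to Z_\tau$ in probability.
\end{lemma}

\begin{proof}
First let $\hs$ be bounded and globally Lipschitz. Then $|Y_{k,i}-Y_{k+1}|\le C(K^{-1}+K^{-1/2}|\xi_k|)$. One step of the sampler therefore equals the Euler step for \eqref{eq:continuous} plus two terms. The first has $L^2$ norm $O(K^{-3/2})$. The second is $e_k\xi_k$, where $e_k$ is deterministic and $e_k^2=O(K^{-2})$. The increments of $Z$ have the same form with $e_k=0$. Sum the first terms by the triangle inequality and the second by Doob's inequality. The discrete Gr\"onwall lemma then gives $\max_k|Y_k-Z_{T-t_k}|=O(K^{-1/2})$ in $L^2$. Also $\max_{k,i}|Y_{k,i}-Y_{k+1}|\to0$ in probability.

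In general, fix $\eta>0$ and choose $\rho$ with $\Pp(\sup_u|Z_u|\ge\rho-1)<\eta$. Replace $\hs$ by a bounded Lipschitz field that agrees with it on $\{|x|\le\rho\}$. With probability at least $1-\eta-o(1)$, the modified process and all stage points of the modified sampler stay in this ball. On that event they coincide with the original ones. Letting $K\to\infty$ and then $\eta\to0$ completes the proof.
\end{proof}

\end{document}
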